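\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\regret}{regret}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Sf}{\mathbb{S}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}

\title{One Safe Controller for Stochastic and Adversarial Disturbances:\\ The Exact Price in Disturbance Margin}
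\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret minimization has been proposed as a way to obtain one safe controller that performs well under both random and adversarial disturbances. We determine the disturbance margin that such a guarantee requires. For known linear time-varying systems with symmetric convex losses and constraints, we construct a single robustly safe policy that does as well as $k$ benchmarks, when benchmark $i$ faces disturbances $a_i$ times larger and $\sum_i 1/a_i\le 1$. A benchmark is either the optimum over all safe causal policies for independent symmetric noise, or a safe policy with a worst-case bound that is additive over time. If $\sum_i 1/a_i>1$, no such guarantee holds in general, even up to a constant factor. In the linear-quadratic case, and against all causal policies that stay within half of the constraint set, our controller is within a factor $4$ in $\mathcal{H}_2$ cost, $4$ in worst-case regret and $5$ in $\mathcal{H}_\infty$ cost, for every horizon $T$. With any smaller common margin, a loss of order $\sqrt T$ can be unavoidable. Against linear benchmarks we give explicit controllers. One of them is within a factor $4$ of the Wasserstein-robust optimum at all radii at once, among linear policies that stay within a third of the constraint set. Nonlinearity is essential: for any fixed margin, linear controllers can lose a factor of order $\sqrt{T/\log T}$.
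\end{abstract}

\section{Introduction}
\label{sec:introduction}
An $\mathcal{H}_2$ controller is designed for noise and an $\mathcal{H}_\infty$ controller for an adversary, and each may perform poorly in the environment of the other. Dynamic regret, the excess cost over a clairvoyant controller that knows the whole disturbance sequence, has been advanced as a criterion that should serve in both environments \citep{goel2023regret,sabag2021regret}. \citet{martin2022safe} brought hard safety constraints into this framework. They computed the robustly safe linear policy of least worst-case regret by semidefinite programming, and they reported that in simulation it interpolates between, and often beats, constrained $\mathcal{H}_2$ and $\mathcal{H}_\infty$ designs. Related work treats pointwise bounded disturbances \citep{didier2022system} and receding horizons \citep{martin2023guarantees}. These results do not settle the question that motivates them. Can one safe controller be nearly as good as the best safe stochastic controller when the disturbances are random, and nearly as good as the best safe robust controller when they are not?

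Without constraints, much is known. Mixed $\mathcal{H}_2/\mathcal{H}_\infty$ control trades one criterion against the other \citep{bernstein1989lqg,khargonekar1991mixed}, and for the Nehari-type problems to which unconstrained regret minimization reduces, the trade-off is mild. \citet{kaftal1992quasitriangular} and \citet{foias1992commutant} showed that a single causal operator is within factors $\alpha$ and $\beta$ of the optimal squared operator-norm and Hilbert--Schmidt errors whenever $1/\alpha+1/\beta=1$; see also \citet{pisier1992interpolation}. Their constructions do not preserve pointwise bounds on states and inputs.

Two other lines of work pursue similar goals. \citet{goel2023best} showed that, for unconstrained time-invariant systems, online learning attains sublinear policy regret together with the optimal competitive ratio, up to a sublinear additive term. Distributionally robust regret minimization moves between the stochastic and adversarial regimes through an ambiguity set \citep{altaha2023distributionally,kargin2024wasserstein,fiechtner2026regret}, whose size must be chosen in advance. We are not aware of a result that guarantees simultaneous near-optimality under hard constraints, with constants independent of the system and of the horizon.

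In this paper, we prove such a result and identify its exact price. We consider known linear systems with symmetric convex losses and constraints, independent symmetric noise, and worst-case bounds that are additive over time. In its simplest form, Theorem~\ref{th:main} says that \emph{one safe controller does as well as both the optimal stochastic controller and the optimal robust controller do when their disturbances are doubled}. The benchmarks may be nonlinear. More generally, $k$ benchmarks can be matched when their disturbances are scaled by factors $a_i$ with $\sum_i1/a_i\le1$, and Theorem~\ref{th:necessity} shows that this condition cannot be weakened. The general controller uses stochastic value functions, which are hard to compute. For quadratic losses and linear benchmarks, Theorems~\ref{th:explicit} and~\ref{th:wasserstein} give explicit controllers built from two system level designs. We also show that a safe regret-optimal policy can be worse than the safe $\mathcal{H}_2$ optimum by a factor of order $T$, and that no fixed margin lets linear policies match both benchmarks (Theorem~\ref{th:linear}).

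Our controller simulates one copy of the plant for each benchmark, routes every incoming disturbance to one of the copies, and applies a weighted sum of their inputs. Splitting disturbances among several system level controllers is an idea of \citet{yu2020achieving}, who split according to magnitude in order to handle saturation. We route according to a potential function, in the spirit of greedy load balancing \citep{awerbuch1995load}. Guarantees for stochastic and adversarial inputs at once are familiar in bandit problems and scheduling \citep{bubeck2012best,molinaro2017online}, and comparison with a benchmark that faces a doubled load is familiar from \citet{roughgarden2002bad}.

\section{Problem Statement and Preliminaries}
\label{sec:problem}
We study a known linear time-varying system over a horizon $T$,
\begin{equation}
\label{eq:dynamics}
x_0=D_0w_0\,,\qquad x_t=A_{t-1}x_{t-1}+B_{t-1}u_{t-1}+D_tw_t\,,\quad t\in\{1,\dots,T-1\}\,,
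\end{equation}
with $x_t\in\R^n$, $u_t\in\R^m$ and $w_t\in\R^d$. Each $D_t$ has full column rank, so that $w_t$ can be recovered at time $t$ from past inputs and states. Bold letters denote signals stacked over the horizon, and $\norm{\cdot}$ denotes the Euclidean norm or the matrix norm it induces. The state trajectory $\bx$ is a linear function of $(\bu,\bw)$. A \emph{policy} $\pi$ is a sequence of Borel maps $u_t=\pi_t(w_0,\dots,w_t)$.

Performance is measured by a loss $\ell(\bu,\bw)$. Safety is specified by a set $\Sf$ of admissible trajectories $(\bx,\bu)$ and a set $\W$ of disturbance sequences.

\paragraph{Assumption 1} The loss $\ell$ is finite, convex and even, with $\ell(0,0)=0$. The set $\Sf$ is compact, convex and symmetric about the origin. Moreover, $\W=\W_0\times\dots\times\W_{T-1}$, where each $\W_t$ is compact, convex and symmetric about the origin, and has nonempty interior.

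\medskip
In particular, $\ell\geq0$. Both $\ell$ and $\Sf$ may couple different time instants. For $a\ge1$, we call a policy \emph{$a$-safe} if $(\bx,\bu)\in\Sf$ for every $\bw\in a\W$, and \emph{safe} if it is $1$-safe.

The main examples are quadratic. Let $\cost(\bu,\bw)$ be a positive semidefinite quadratic form in $(\bx,\bu)$ that is strictly convex in $\bu$ for fixed $\bw$. Completing the square gives a matrix $\mathcal{P}\succ0$ and a noncausal clairvoyant response $\bPhi^{nc}$ such that
\begin{equation}
\label{eq:regret}
\regret(\bu,\bw)=\cost(\bu,\bw)-\min_{\bu'}\cost(\bu',\bw)=\norm{\mathcal{P}^{1/2}(\bu-\bPhi^{nc}\bw)}^2 .
\end{equation}
Both $\cost$ and $\regret$ are admissible losses. The model of \citet{martin2022safe} has $D_t=I$ and no state--input cross terms in the cost, while its constraint polytopes need not be symmetric, nor $\W$ a product.

\subsection{Stochastic and Adversarial Benchmarks}
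We compare a controller with two kinds of benchmarks, each having a \emph{scale} $a\geq1$.

A \emph{stochastic benchmark} is given by a scale $a$ for which an $a$-safe policy exists, and by a product law $P=P_0\otimes\dots\otimes P_{T-1}$, with each $P_t$ symmetric and supported in $\W_t$. Its value is the optimum over all causal policies,
\begin{equation}
\label{eq:stochastic_value}
J^\star=\inf_{\pi\ a\text{-safe}}\ \E_{\bxi\sim P}\,\ell\big(\pi(a\bxi),a\bxi\big)\,.
\end{equation}

An \emph{adversarial benchmark} is an $a$-safe policy $\pi^r$ together with a guarantee
\begin{equation}
\label{eq:adversarial_value}
\ell\big(\pi^r(\bw),\bw\big)\le\varphi(\bw)=c+\sum_{t=0}^{T-1}\varphi_t(w_t)\,,\qquad\forall\,\bw\in a\W\,,
\end{equation}
where $c\geq0$ and each $\varphi_t$ is a finite, even, nonnegative Borel function with $\varphi_t(0)=0$. The choice $\varphi(\bw)=\gamma^2\norm{\bw}^2$ gives an $\mathcal{H}_\infty$ bound if $\ell=\cost$, and a dynamic regret bound if $\ell=\regret$. A constant $\varphi$ gives the min--max objective of robust optimization.

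Our goal is one safe policy that meets several such benchmarks without being told which of them describes the environment.

For quadratic losses, scaling the disturbances amounts to tightening the constraints. We say that a policy has \emph{margin $a$} if $(\bx,\bu)\in\Sf/a$ for every $\bw\in\W$. Then $\pi$ has margin $a$ if and only if $\bw\mapsto a\pi(\bw/a)$ is $a$-safe, and the loss of the latter policy on $a\bw$ is $a^2$ times that of $\pi$ on $\bw$. For a given noise law, we write
\begin{equation*}
J(\pi)=\E\,\ell\big(\pi(\bxi),\bxi\big)\,,\qquad
\Gamma(\pi)=\inf\big\{g\geq 0:\ \ell(\pi(\bw),\bw)\le g\norm{\bw}^2\ \ \forall\,\bw\in\W\big\}\,.
\end{equation*}
When the loss matters, a subscript $c$ or $r$ indicates $\cost$ or $\regret$. Thus $J_c$ and $\Gamma_c$ are the $\mathcal{H}_2$ and $\mathcal{H}_\infty$ costs. On linear policies, $\Gamma_r$ is the objective minimized by \citet{martin2022safe}.

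\begin{remark}
Independence of the noise cannot simply be dropped. Let $T=2$, $x_t=w_t\in[-1,1]$ and $\cost=(u_0-x_1)^2+u_1^2$, with a large box as $\Sf$. If $w_1$ is a random sign and $w_0=\varepsilon w_1$, the optimal expected cost is zero. The zero policy has $\Gamma_c=1$, yet every policy with $\Gamma_c\le K$ satisfies $|u_0|\le\varepsilon\sqrt K$ when $w_0=\pm\varepsilon$, so that its expected cost is at least $(1-\varepsilon\sqrt K)^2$ when $\varepsilon\sqrt K<1$. Coloured noise can still be modelled by including a shaping filter in \eqref{eq:dynamics}. The set $\W$ and the bound $\varphi$ then refer to the input of the filter.
\end{remark}

\section{Proposed Methodology}
\label{sec:methodology}
We first put the two kinds of benchmarks in a common form. We then combine any number of them, and finally derive explicit controllers for linear benchmarks.

\subsection{The Benchmark Controllers and Their Levels}
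Each benchmark is run on its own simulated copy of \eqref{eq:dynamics}, driven by a disturbance $\bz\in a\W$ of our choosing. We attach to the copy a \emph{level} $L_t$, which is a running estimate of its final loss. Given $z_0,\dots,z_{t-1}$, we write $\hat L_t(z)$ for the value of $L_t$ that the choice $z_t=z$ would produce.

\begin{lemma}
\label{le:levels}
Let Assumption~1 hold. For every benchmark with scale $a$, there are a policy for its copy and finite nonnegative levels $L_{-1},\dots,L_{T-1}$, with $L_{-1}$ constant and $L_t$ a Borel function of $z_0,\dots,z_t$, such that the following hold for all $\bz\in a\W$.
\begin{enumerate}
\item[\textup{(P1)}] The trajectory of the copy lies in $\Sf$, and its loss is at most $L_{T-1}$. Its input is zero if $\bz=0$.
\item[\textup{(P2)}] $\hat L_t(0)\le L_{t-1}$.
\item[\textup{(P3)}] If $z_0=\dots=z_{t-1}=0$, then $\hat L_t(0)\le\hat L_t(z)$ for all $z\in a\W_t$.
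\item[\textup{(P4)}] For an adversarial benchmark, $L_{-1}=c$ and $\hat L_t(z)=L_{t-1}+\varphi_t(z)$. For a stochastic benchmark, the levels are bounded, $L_{-1}\le J^\star$, and $\E_{\xi_t\sim P_t}\hat L_t(a\xi_t)=L_{t-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For an adversarial benchmark, use the policy $\bz\mapsto\frac12(\pi^r(\bz)-\pi^r(-\bz))$. It is causal and vanishes at $\bz=0$. By convexity and symmetry, it is $a$-safe and satisfies \eqref{eq:adversarial_value}. All claims then hold with $L_t=c+\sum_{s\le t}\varphi_s(z_s)$.

For a stochastic benchmark, write $h_t=(z_0,u_0,\dots,z_t,u_t)$ for the history of the copy. Let $V_{T-1}(h_{T-1})=\ell(\bu,\bz)$ if $\bz\in a\W$ and the resulting trajectory lies in $\Sf$, and $V_{T-1}=+\infty$ otherwise. For $t=T-1,\dots,0$, define
\begin{equation}
\label{eq:dp}
\begin{aligned}
\bar V_t(h_{t-1},z)&=\min_{u}\ V_t(h_{t-1},z,u)\,,\\
V_{t-1}(h_{t-1})&=\begin{cases}\E\,\bar V_t(h_{t-1},a\xi_t)&\text{if }\bar V_t(h_{t-1},z)<\infty\text{ for all }z\in a\W_t\,,\\+\infty&\text{otherwise.}\end{cases}
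\end{aligned}
\end{equation}
The function $V_{T-1}$ is nonnegative, convex, even and lower semicontinuous, and it is bounded on its domain, which is compact. These properties pass from $V_t$ to $\bar V_t$ by partial minimization over a compact set. They pass from $\bar V_t$ to $V_{t-1}$ because the domain of $V_{t-1}$ is an intersection of compact convex sections, Fatou's lemma preserves lower semicontinuity, and $P_t$ and $\W_t$ are symmetric. The minimum in \eqref{eq:dp} is attained by a Borel selector \citep[Proposition~7.33]{bertsekas1978stochastic}.

Fix an $a$-safe policy. Backward induction shows that, for every prefix $z_0,\dots,z_t$ of a sequence in $a\W$, the value of $V_t$ at the history generated by this policy is at most its expected loss when the remaining disturbances are $a\xi_{t+1},\dots,a\xi_{T-1}$. Hence $V_{-1}\le J^\star<\infty$, and all the domains are nonempty. A convex even function is minimized at the origin, so we may take the selector to return $u=0$ when $(h_{t-1},z)=0$.

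Let the copy follow the selector, and set $L_t=V_t(h_t)$, so that $\hat L_t(z)=\bar V_t(h_{t-1},z)$. By \eqref{eq:dp}, if $L_{t-1}$ is finite then so is $\hat L_t(z)$ for all $z\in a\W_t$. The levels are therefore finite, which gives (P1) and (P4). Convexity gives $\hat L_t(0)\le\frac12(\hat L_t(a\xi_t)+\hat L_t(-a\xi_t))$, and taking expectations proves (P2). Finally, if the past disturbances vanish then $h_{t-1}=0$, and (P3) holds because $\bar V_t$ is minimized at the origin.
\end{proof}

Property (P2) is what lets a stochastic controller tolerate an adversary: withholding a disturbance from it never raises its expected final loss.

\subsection{The Safe Routing Controller}
Consider $k$ benchmarks with scales $a_1,\dots,a_k$, and let $p_i=1/a_i$. A superscript $i$ refers to the $i$-th copy. For $L\in\R^k$ and subsets $I,O$ of $\{1,\dots,k\}$ with $I\neq\emptyset$, define
\begin{equation}
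\label{eq:potential}
\avg_I(L)=\frac{\sum_{i\in I}p_iL^i}{\sum_{i\in I}p_i}\,,\qquad M(L,O)=\min_{I\supseteq O,\ I\ne\emptyset}\avg_I(L)\,.
\end{equation}
The set $O$ records the copies used so far. A copy that is never used contributes no loss, however high its level. Accordingly, $M$ counts an unused copy only when doing so lowers the average.

The \emph{routing controller} starts from $O_{-1}=\emptyset$ and, at each time $t$, acts as follows.
\begin{enumerate}
\item For each $i$, let $L^{[i]}$ be the vector of levels obtained by giving the disturbance to copy $i$ alone. Its $i$-th entry is $\hat L^i_t(a_iw_t)$, and its $j$-th entry is $\hat L^j_t(0)$ for $j\ne i$.
\item Let $i_t$ be the smallest index that minimizes $M(L^{[i]},O_{t-1}\cup\{i\})$.
\item Set $z_t^{i_t}=a_{i_t}w_t$ and $z^j_t=0$ for $j\ne i_t$, and let $O_t=O_{t-1}\cup\{i_t\}$.
\item Advance all copies, and apply $u_t=\sum_ip_iu^i_t$.
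\end{enumerate}
This defines a deterministic causal policy on $\W$. Our main result is that it meets every benchmark.

\begin{theorem}
\label{th:main}
Let Assumption~1 hold, and consider $k$ stochastic or adversarial benchmarks whose scales satisfy $\sum_{i=1}^k1/a_i\le1$. Then the routing controller $\pi$ is safe and has the following properties.
\begin{enumerate}
\item[\textup{(i)}] For every stochastic benchmark $i$, \ $\E_{\bxi\sim P^i}\,\ell(\pi(\bxi),\bxi)\le J_i^\star$.
\item[\textup{(ii)}] For every adversarial benchmark $j$ and every $\bw\in\W$, \ $\ell(\pi(\bw),\bw)\le\varphi^j(a_j\bw)$.
\item[\textup{(iii)}] Let $i$ be stochastic, and let $j$ be adversarial with $c^j=0$. Let $\bw\in\W$ be adapted to a filtration $(\mathcal{F}_t)$, and let $\mathcal{A}$ be a random set of times with $\{t\in\mathcal{A}\}\in\mathcal{F}_{t-1}$. If, on the event $\{t\notin\mathcal{A}\}$, the conditional law of $w_t$ given $\mathcal{F}_{t-1}$ is $P^i_t$, then
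\begin{equation*}
\E\,\ell(\pi(\bw),\bw)\le J^\star_i+\E\sum_{t\in\mathcal{A}}\varphi^j_t(a_jw_t)\,.
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
By construction, $\bw=\sum_ip_i\bz^i$ and $\bu=\sum_ip_i\bu^i$, so that $\bx=\sum_ip_i\bx^i$ by linearity. Since $\sum_ip_i\le1$ and $\Sf$ is convex and contains the origin, (P1) implies that $\pi$ is safe.

Write $M_t=M(L_t,O_t)$. The copies outside $O_{T-1}$ have zero disturbance and zero input. Convexity of $\ell$, together with $\ell(0,0)=0$ and (P1), therefore gives
\begin{equation}
\label{eq:terminal}
\ell(\bu,\bw)\le\sum_{i\in O_{T-1}}p_iL^i_{T-1}\le M_{T-1}\,.
\end{equation}
The last step holds because the levels are nonnegative and $\sum_{i\in I}p_i\le1$ for every $I$.

Fix any benchmark $i$, and define
\begin{equation*}
\Psi^i_t=\begin{cases}M_t&\text{if }i\in O_t\,,\\ \max\{M_t,L^i_t\}&\text{if }i\notin O_t\,,\end{cases}
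\qquad\qquad\Delta^i_t=\hat L^i_t(a_iw_t)-L^i_{t-1}\,.
\end{equation*}
Since $M_{-1}=\min_jL^j_{-1}$, we have $\Psi^i_{-1}=L^i_{-1}$. We claim that
\begin{equation}
\label{eq:step}
\Psi^i_t\le\Psi^i_{t-1}+\kappa^i_t\,\Delta^i_t\,,
\end{equation}
for a multiplier $\kappa^i_t\in(0,1]$ that depends only on $w_0,\dots,w_{t-1}$.

To prove the claim, let $I$ be the first set, in some fixed order, that attains $M(L_{t-1},O_{t-1}\cup\{i\})$, and let $\kappa^i_t=p_i/\sum_{j\in I}p_j$. Observe that
\begin{equation}
\label{eq:opening}
\avg_I(L_{t-1})\le\Psi^i_{t-1}\,.
\end{equation}
If $i\in O_{t-1}$, this is an equality. Otherwise, add $i$ to a set that attains $M_{t-1}$. The average over the resulting set is a convex combination of $M_{t-1}$ and $L^i_{t-1}$, which proves \eqref{eq:opening}. Using in turn the choice of $i_t$, the definition of $M$, property (P2) for the copies other than $i$, and \eqref{eq:opening}, we obtain
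\begin{equation}
\label{eq:greedy}
M_t\le M\big(L^{[i]},O_{t-1}\cup\{i\}\big)\le\avg_I\big(L^{[i]}\big)\le\avg_I(L_{t-1})+\kappa^i_t\Delta^i_t\le\Psi^i_{t-1}+\kappa^i_t\Delta^i_t\,.
\end{equation}
This is \eqref{eq:step} when $i\in O_t$. If $i\notin O_t$, copy $i$ has received only zeros up to and including time $t$. Then (P2) and (P3) give
\begin{equation*}
L^i_t=\hat L^i_t(0)\le L^i_{t-1}+\min\{0,\Delta^i_t\}\le L^i_{t-1}+\kappa^i_t\Delta^i_t\le\Psi^i_{t-1}+\kappa^i_t\Delta^i_t\,,
\end{equation*}
which together with \eqref{eq:greedy} proves \eqref{eq:step}.

Summing \eqref{eq:step} and using \eqref{eq:terminal}, we find that, for every $i$ and every $\bw\in\W$,
\begin{equation}
\label{eq:pathwise}
\ell(\pi(\bw),\bw)\le L^i_{-1}+\sum_{t=0}^{T-1}\kappa^i_t\Delta^i_t\,.
\end{equation}
If benchmark $i$ is stochastic and $\bw\sim P^i$, then by (P4) each $\Delta^i_t$ is bounded and has zero mean given the past. This proves (i). If benchmark $j$ is adversarial, then $\Delta^j_t=\varphi^j_t(a_jw_t)\ge0$ and $\kappa^j_t\le1$, which proves (ii).

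For (iii), note that copy $j$ has level $c^j=0$ for as long as it is unused. Hence $\Psi^j_{t-1}=M_{t-1}\le\Psi^i_{t-1}$, and \eqref{eq:greedy} applied to $j$ gives $M_t\le\Psi^i_{t-1}+\varphi^j_t(a_jw_t)$. If $i\notin O_t$, then also $L^i_t\le L^i_{t-1}\le\Psi^i_{t-1}$ by (P2). In all cases, therefore,
\begin{equation*}
\Psi^i_t\le\Psi^i_{t-1}+\varphi^j_t(a_jw_t)\,.
\end{equation*}
We use this inequality for $t\in\mathcal{A}$ and \eqref{eq:step} for $t\notin\mathcal{A}$. Each term $\mathbf{1}_{\{t\notin\mathcal{A}\}}\kappa^i_t\Delta^i_t$ has zero mean, so summing and using \eqref{eq:terminal} proves (iii).
\end{proof}

Part (iii) covers environments that alternate between noise and attack, which is the scenario that \citet{martin2022safe} use to motivate dynamic regret. The controller does not need to know when the attacks occur. In the linear-quadratic case, two benchmarks suffice to control all the classical criteria.

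\begin{corollary}
\label{cor:lq}
Let Assumption~1 hold, and let the noise be independent over time, symmetric and supported in $\W$. Denote by a star the infimum of a criterion over all causal policies with margin $2$, and suppose that $\Gamma_r^\star<\infty$. Then there is one safe policy $\pi$ such that
\begin{equation*}
J_r(\pi)\le4J_r^\star\,,\qquad\Gamma_r(\pi)\le4\Gamma_r^\star\,,\qquad J_c(\pi)\le4J_c^\star\,,\qquad\Gamma_c(\pi)\le5\Gamma_c^\star\,.
\end{equation*}
\end{corollary}
\begin{proof}
We first check that $\Gamma_r^\star$ is attained. Run \eqref{eq:dp} with $a=2$ from the terminal loss $\regret(\bu,\bz)-\Gamma_r^\star\norm{\bz}^2$, replacing the expectation by a supremum over $z\in2\W_t$. Suprema preserve lower semicontinuity, so Borel selectors exist as before. The initial value is at most $\sup_{\bz\in2\W}\{\regret(\pi'(\bz),\bz)-\Gamma_r^\star\norm{\bz}^2\}$ for every $2$-safe policy $\pi'$. Since $\W$ is bounded, this value is at most zero. The selectors thus define an adversarial benchmark of scale $2$ with $\varphi(\bw)=\Gamma_r^\star\norm{\bw}^2$.

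Apply Theorem~\ref{th:main} with $\ell=\regret$ to this benchmark and to the stochastic benchmark of scale $2$, whose value is $4J_r^\star$. This gives the first two bounds. By \eqref{eq:regret}, $J_c-J_r$ is a nonnegative number that does not depend on the policy, which gives the third. For the fourth, note that $\Gamma_r^\star\le\Gamma_c^\star$ and that the clairvoyant cost is at most $\Gamma_c^\star\norm{\bw}^2$ on $\W$.
\end{proof}

The scales need not be equal. Scales $1+\varepsilon$ and $1+1/\varepsilon$ put almost all the weight on one criterion, while retaining a guarantee for the other that is independent of the horizon.

\subsection{Competing Against System Level Controllers}
\label{subsec:explicit}
The value functions in \eqref{eq:dp} are rarely available. We now show that they are not needed when the loss is quadratic and the benchmarks are linear.

Let $\ell$ be $\cost$ or $\regret$, and write $\ell(\bu,\bw)=\norm{\mathbf{C}_u\bu+\mathbf{C}_w\bw}^2$. In system level synthesis \citep{wang2019system}, a linear policy is described by its block lower triangular response $\bu=\bPhi\bw$. Its loss is $\norm{(\mathbf{C}_u\bPhi+\mathbf{C}_w)\bw}^2$, and $\Gamma(\bPhi)=\norm{\mathbf{C}_u\bPhi+\mathbf{C}_w}^2$. Fix two linear policies $\bPhi^s$ and $\bPhi^r$, with margins $a$ and $b$, respectively. For polytopic constraints, natural choices are the safe $\mathcal{H}_2$ policy and the safe regret-optimal policy of \citet{martin2022safe}, computed with tightened constraints. We write
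\begin{equation*}
\mathbf{C}_u\bPhi^s+\mathbf{C}_w=\begin{bmatrix}E_0&\cdots&E_{T-1}\end{bmatrix},\qquad\gamma^2=\Gamma(\bPhi^r)\,,
\end{equation*}
and we assume $\gamma>0$, since otherwise $\bPhi^r$ has no loss at all.

Given $\lambda>0$, let $\mu=\lambda\gamma^2$ and $e_{-1}=0$, and split each disturbance according to
\begin{equation}
\label{eq:split}
z_t\in\argmin_{z\in Z_t}\ \norm{e_{t-1}+E_tz}^2+\mu\norm{w_t-z}^2,\qquad r_t=w_t-z_t\,,\qquad e_t=e_{t-1}+E_tz_t\,.
\end{equation}
The applied input is $\bu=\bPhi^s\bz+\bPhi^r\br$. For either of the sets $Z_t$ chosen below, this is a causal policy defined on all of $\R^{dT}$. The first choice requires only one comparison per step.

\begin{theorem}
\label{th:explicit}
Let Assumption~1 hold with $\ell\in\{\cost,\regret\}$, and let $1/a+1/b\le1$. Then the policy $\pi$ given by \eqref{eq:split} with $Z_t=\{0,w_t\}$, and with ties resolved in favour of $0$, is safe. It satisfies
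\begin{equation*}
\ell(\pi(\bw),\bw)\le(1+\lambda)\,\Gamma(\bPhi^r)\norm{\bw}^2\quad\forall\,\bw\in\R^{dT},\qquad\quad J(\pi)\le(1+1/\lambda)\,J(\bPhi^s)\,,
\end{equation*}
where the second bound holds for every square-integrable martingale difference noise.
\end{theorem}
\begin{proof}
If $\bw\in\W$, then $\bz,\br\in\W$, so the trajectory lies in $\Sf/a+\Sf/b\subseteq\Sf$.

Let $\Psi_t=\norm{e_t}^2+\mu\sum_{s\le t}\norm{r_s}^2$. We have
\begin{equation}
\label{eq:error}
\mathbf{C}_u\bu+\mathbf{C}_w\bw=e_{T-1}+(\mathbf{C}_u\bPhi^r+\mathbf{C}_w)\br\,,
\end{equation}
so the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:cs}
\ell(\bu,\bw)\le\big(\norm{e_{T-1}}+\gamma\norm{\br}\big)^2\le(1+1/\lambda)\,\Psi_{T-1}\,.
\end{equation}
Comparing the minimizer in \eqref{eq:split} with $z=0$ and with $z=w_t$, we obtain
\begin{equation}
\label{eq:increment}
\Psi_t-\Psi_{t-1}\le\min\Big\{\mu\norm{w_t}^2,\ 2\,e_{t-1}^\top E_tw_t+\norm{E_tw_t}^2\Big\}\,.
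\end{equation}
The first term gives $\Psi_{T-1}\le\mu\norm{\bw}^2$. For martingale differences, the second gives $\E\,\Psi_{T-1}\le\sum_t\E\norm{E_tw_t}^2=J(\bPhi^s)$. Both claims now follow from \eqref{eq:cs}.
\end{proof}

The factors $\alpha=1+\lambda$ and $\beta=1+1/\lambda$ satisfy $1/\alpha+1/\beta=1$, as in the unconstrained theorem of \citet{kaftal1992quasitriangular}. With $\lambda=1$, both equal $2$.

A second choice of $Z_t$ costs one small convex program per step and some more margin. In return, it protects against every perturbation of the noise, including those chosen with knowledge of the future. Let $d_W$ denote the $2$-Wasserstein distance between laws on $\R^{dT}$. For a nominal law $P$, define
\begin{equation*}
R_\rho(\pi)=\sup\big\{\E_{\bw\sim P'}\,\ell(\pi(\bw),\bw):\ d_W(P',P)\le\rho\big\}\,,
\end{equation*}
where no restriction is placed on the support of $P'$.

\begin{theorem}
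\label{th:wasserstein}
Let Assumption~1 hold with $\ell\in\{\cost,\regret\}$, let $1/a+2/b\le1$, and let $P$ be the law of a martingale difference sequence supported in $\W$. Then the policy $\pi$ given by \eqref{eq:split} with $Z_t=\W_t$ is safe, and
\begin{equation}
\label{eq:wasserstein}
\sqrt{R_\rho(\pi)}\le\sqrt{(1+1/\lambda)\,J(\bPhi^s)}+\rho\sqrt{(1+\lambda)\,\Gamma(\bPhi^r)}\,,\qquad\forall\,\rho\ge0\,.
\end{equation}
In particular, if $\lambda=1$ and $\bPhi^s$ and $\bPhi^r$ minimize $J$ and $\Gamma$ among linear policies with margin $3$, then
\begin{equation*}
R_\rho(\pi)\le4\,R_\rho(\bPhi)\qquad\text{for every }\rho\ge0\text{ and every linear policy }\bPhi\text{ with margin }3\,.
\end{equation*}
\end{theorem}
\begin{proof}
If $\bw\in\W$, then $\bz\in\W$ and $\br\in2\W$, so the trajectory lies in $\Sf/a+2\Sf/b\subseteq\Sf$. Moreover, both $0$ and $w_t$ are then feasible in \eqref{eq:split}. Hence \eqref{eq:cs} and \eqref{eq:increment} hold, and $J(\pi)\le(1+1/\lambda)J(\bPhi^s)$.

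We next show that $\bw\mapsto\mathbf{C}_u\pi(\bw)+\mathbf{C}_w\bw$ is Lipschitz on $\R^{dT}$. The optimality condition of \eqref{eq:split} is
\begin{equation*}
(E_t^\top e_t-\mu r_t)^\top(z-z_t)\ge0\,,\qquad\forall\,z\in\W_t\,.
\end{equation*}
Run the controller on two disturbance sequences, and let a tilde denote the difference between corresponding signals. Testing each optimality condition at the minimizer of the other run and adding the two gives $\tilde e_t^\top E_t\tilde z_t\le\mu\,\tilde r_t^\top\tilde z_t$. Since $\tilde w_t=\tilde z_t+\tilde r_t$,
\begin{equation*}
\norm{\tilde e_t}^2-\norm{\tilde e_{t-1}}^2=2\,\tilde e_t^\top E_t\tilde z_t-\norm{E_t\tilde z_t}^2\le2\mu\,\tilde r_t^\top\tilde z_t\le\mu\big(\norm{\tilde w_t}^2-\norm{\tilde r_t}^2\big)\,.
\end{equation*}
Summing over $t$ yields $\norm{\tilde e_{T-1}}^2+\mu\norm{\tilde\br}^2\le\mu\norm{\tilde\bw}^2$. By \eqref{eq:error} and the Cauchy--Schwarz inequality, the Lipschitz constant is at most $\sqrt{(1+1/\lambda)\mu}=\gamma\sqrt{1+\lambda}$. Minkowski's inequality, applied to an optimal coupling of $P'$ and $P$, now gives \eqref{eq:wasserstein}.

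For the last claim, let $\mathbf{v}$ be a unit top right singular vector of $\mathbf{C}_u\bPhi+\mathbf{C}_w$. The law of $\bxi+\rho\mathbf{v}$ is within distance $\rho$ of $P$, and $\bxi$ has zero mean. Hence
\begin{equation*}
R_\rho(\bPhi)\ge J(\bPhi)+\rho^2\,\Gamma(\bPhi)\ge J(\bPhi^s)+\rho^2\,\Gamma(\bPhi^r)\,.
\end{equation*}
By \eqref{eq:wasserstein} with $\lambda=1$, the right-hand side is at least $R_\rho(\pi)/4$.
\end{proof}

The energy inequality in this proof is of the kind used to analyze normalized LMS filters \citep{hassibi1996optimality}. With $Z_t=\R^d$, the rule \eqref{eq:split} would be linear, but it need not be safe. Theorem~\ref{th:linear} below shows that no other linear policy can replace it.

\section{Impossibility Results}
\label{sec:impossibility}
Our guarantees rely on benchmarks that have a margin and on a controller that is nonlinear. We now show that both are necessary. All the examples use the scalar system $x_t=w_t$, the set $\W=[-1,1]^T$, polytopic constraints, and quadratic costs with state--input cross terms. We say that a policy \emph{misses a benchmark by a factor $K$} if the left-hand side of the corresponding inequality in Theorem~\ref{th:main}(i) or~(ii) is positive and at least $K$ times the right-hand side. For (ii), it suffices that this happens for one $\bw\in\W$.

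\begin{theorem}
\label{th:necessity}
The condition $\sum_i1/a_i\le1$ in Theorem~\ref{th:main} cannot be weakened.
\begin{enumerate}
\item[\textup{(a)}] Let $a,b\ge1$ satisfy $s=1/a+1/b>1$, and let $T\ge2$. There is an instance with $\ell=\cost=\regret$, a stochastic benchmark of scale $a$ whose noise consists of independent random signs, and an adversarial benchmark of scale $b$ with $\varphi(\bw)=\delta\norm{\bw}^2$, such that every safe policy misses one of the two by a factor
\begin{equation*}
\frac{(1-1/s)^2}{ab}\sqrt{T-1}\,.
\end{equation*}
\item[\textup{(b)}] Let $a_0,\dots,a_{k-1}\ge1$ satisfy $s=\sum_i1/a_i>1$. For every $K>0$, there is an instance with $T=k$, $\ell=\cost=\regret$, and stochastic benchmarks of these scales, such that every safe policy misses one of them by a factor $K$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\eta=1-1/s$. In both parts, $\Sf$ bounds each $|x_t|$ by the largest scale, in addition to the input constraints below. The clairvoyant input $\bu=\bw$ has zero cost, so cost and regret coincide.

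(a) Let $\delta=a/(b\sqrt{T-1})$, and consider
\begin{equation}
\label{eq:example}
\cost=(u_0-x_0)^2+\delta\sum_{t\ge1}(u_t-x_t)^2\,,\qquad\frac{|u_0|}{b}+\frac{|u_t|}{a}\le1\quad\forall\,t\ge1\,.
\end{equation}
The policy with $u_0=0$ and $u_t=w_t$ for $t\geq1$ is $a$-safe, so $J^\star\le a^2$. The policy with $u_0=w_0$ and $u_t=0$ for $t\geq1$ is $b$-safe and has loss at most $\varphi(\bw)=\delta\norm{\bw}^2$.

Let $\pi$ be safe. Suppose first that $|\pi_0(w_0)|\le1/s$ for some $w_0\in\{-1,1\}$. On $\bw=(w_0,0,\dots,0)$, the loss is then at least $\eta^2$, whereas $\varphi(b\bw)=\delta b^2$. Otherwise, $|u_0|>1/s$ for both signs of $w_0$, and the constraint forces $|u_t|<a\,(1-1/(sb))=1/s$ for all $t\ge1$. Every sequence of signs then has loss at least $\eta^2\delta(T-1)$, whereas $J^\star\le a^2$. In either case, the ratio is at least $\eta^2\sqrt{T-1}/(ab)$.

(b) For $\theta>1$, consider
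\begin{equation*}
\cost=\sum_{t=0}^{k-1}\theta^t(u_t-x_t)^2\,,\qquad\sum_{t=0}^{k-1}\frac{|u_t|}{a_t}\le1\,.
\end{equation*}
Under the law $P^i$, let $w_0,\dots,w_i$ be independent random signs and let the later disturbances vanish. The policy that sets $u_i=w_i$ and all other inputs to zero is $a_i$-safe. Hence $J_i^\star\le a_i^2\sum_{t<i}\theta^t\le a_i^2\theta^i/(\theta-1)$.

Let $\pi$ be safe. Under $P^{k-1}$, we have $\sum_t\E|u_t|/a_t\le1$, so $\E|u_i|\le1/s$ for some $i$. By causality, $u_i$ has the same law under $P^i$. The expected loss under $P^i$ is therefore at least $\theta^i(\E|u_i-w_i|)^2\ge\theta^i\eta^2$. The ratio is at least $\eta^2(\theta-1)/\max_ja_j^2$, which exceeds $K$ for large $\theta$.
\end{proof}

Both comparison policies in part (a) are linear, so the margin condition of Theorem~\ref{th:explicit} is necessary as well. The same example shows that minimizing worst-case regret does not by itself give good performance under noise. Take $a=b=1$ and $\delta=1/8$ in \eqref{eq:example}, so that $\eta=1/2$. A safe regret-optimal policy, whether among linear policies or among all policies, has $\Gamma_r\le1/8<\eta^2$. It thus falls in the second case of the proof, and its expected cost is at least $(T-1)/32$. The safe $\mathcal{H}_2$ optimum is at most $1$.

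For linear policies, even a large margin does not help. Actuator saturation alone is enough to cause the failure.

\begin{theorem}
\label{th:linear}
Let $\sigma\ge1$ and $T\ge2$, and set $q=\lceil64\sigma^2\ln T\rceil$ and $K=\frac18\sqrt{T/q}$. There is an instance with constraints $|x_t|,|u_t|\le\sigma$, noise consisting of independent random signs, and linear policies $\bPhi^s,\bPhi^r$ with margin $\sigma$, such that every safe linear policy $\bPhi$ satisfies
\begin{equation*}
\Gamma(\bPhi)\ge(K-1)\,\Gamma(\bPhi^r)\qquad\text{or}\qquad J(\bPhi)\ge(K-1)\,J(\bPhi^s)\,.
\end{equation*}
This holds both for $\ell=\cost$ and for $\ell=\regret$.
\end{theorem}
\begin{proof}
Let $\nu=2\sqrt{q\ln T}$, so that $\nu\sigma/q\le1/4$. By Hoeffding's inequality, two independent uniform vectors in $\{-1,1\}^q$ have an inner product larger than $\nu$ in absolute value with probability at most $2/T^2$. A union bound gives a matrix $\mathbf{G}\in\{-1,1\}^{q\times T}$ such that all off-diagonal entries of $\mathbf{G}^\top\mathbf{G}$ are at most $\nu$ in absolute value. Its diagonal entries equal $q$. Consider
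\begin{equation*}
\cost=\norm{\bu-\bx}^2+\frac{16K}{T}\norm{\mathbf{G}\bu}^2 .
\end{equation*}
The policies $\bPhi^s=I$ and $\bPhi^r=0$ have margin $\sigma$, with $J_c(\bPhi^s)=16Kq$ and $\Gamma_c(\bPhi^r)=1$.

Let $\bPhi$ be safe, so that each of its rows has $\ell_1$ norm at most $\sigma$. Suppose that $\Gamma_c(\bPhi)\le K$. Then $\norm{\mathbf{G}\bPhi}^2\le T/16$. Since $\mathbf{G}\bPhi$ has rank at most $q$,
\begin{equation*}
q\tr\bPhi-\nu\sigma T\le\tr(\mathbf{G}^\top\mathbf{G}\bPhi)\le\norm{\mathbf{G}}_F\norm{\mathbf{G}\bPhi}_F\le\sqrt{qT}\,\sqrt q\,\frac{\sqrt T}{4}=\frac{qT}{4}\,.
\end{equation*}
Hence $\tr\bPhi\le T/2$, and
\begin{equation*}
J_c(\bPhi)\ge\norm{I-\bPhi}_F^2\ge\frac{(T-\tr\bPhi)^2}{T}\ge\frac T4=K\,J_c(\bPhi^s)\,.
\end{equation*}
We have shown that $\Gamma_c(\bPhi)\geq K\,\Gamma_c(\bPhi^r)$ or $J_c(\bPhi)\geq K\,J_c(\bPhi^s)$, which proves the claim for the cost.

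The clairvoyant cost is pointwise at most the cost of $\bPhi^r$ and that of $\bPhi^s$. Therefore $\Gamma_r(\bPhi)\ge\Gamma_c(\bPhi)-\Gamma_c(\bPhi^r)$ and $J_r(\bPhi)\ge J_c(\bPhi)-J_c(\bPhi^s)$. Since regret is nonnegative and never exceeds cost, the claim for the regret follows.
\end{proof}

The trace argument is the one used in lower bounds for projection constants \citep{konig1983finite}. The exponent of $T$ in Theorem~\ref{th:linear} is optimal. Indeed, for zero-mean noise with identity covariance, every linear policy satisfies $\Gamma\le J\le dT\,\Gamma$. The product of $\Gamma(\bPhi^s)/\Gamma(\bPhi^r)$ and $J(\bPhi^r)/J(\bPhi^s)$ is then at most $dT$, so one of the two benchmarks loses at most $\sqrt{dT}$ against the other. On the instance of Theorem~\ref{th:linear}, by contrast, the policy of Theorem~\ref{th:explicit} with $\lambda=1$ applies $u_t\in\{0,w_t\}$, is safe for every $\sigma\geq1$, and loses at most a factor $2$ in each criterion.

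\section{Conclusion}
For linear systems with symmetric convex losses and constraints, independent symmetric noise and additive worst-case bounds, one safe controller can match stochastic and adversarial benchmarks at once. This is possible for all such problems exactly when the reciprocals of the benchmarks' disturbance scales sum to at most one. Neither regret minimization alone nor any linear policy achieves this in general, whereas a simple nonlinear rule for routing disturbances does. We have not determined whether the performance factors in Corollary~\ref{cor:lq} and Section~\ref{subsec:explicit} are optimal, or whether the margin in Theorem~\ref{th:wasserstein} can be reduced from $3$ to $2$. Output feedback and unknown dynamics also remain open.

\end{document}
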